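# Closed-Loop Distillation: From Nonlinear Dynamics to Linear Simulators

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a compact linear state-space model, learned by convex optimization, keep following a nonlinear system after the observations stop? Galanti, Shah, Fortgang and Hazan recently distilled nonlinear dynamics into a linear dynamical system (LDS) with one-step error $\widetilde O(Q_\star^2/\sqrt T)$ plus a term that is controlled only empirically. Here $Q_\star$ is the Luenberger complexity of the best observer. We give a deterministic convex pipeline with no such term, whose out-of-sample error over closed-loop rollouts of length $H$ is $\widetilde O(HQ_\star/T)$. We prove that this rate is optimal up to one logarithmic factor, and up to a constant when $H=1$. For autonomous systems, a single LDS trained on $\widetilde O(Q_\star)$ observations simulates the remaining trajectory, over a horizon exponential in the training length. These results follow from an oracle inequality that holds for every bounded trajectory. It also gives vanishing error for every bounded nonexpansive autonomous system, with no observability assumption.

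## 1 Introduction

A state-space model is most useful when it can be run forward on its own. Planning and simulation both require many predictions in a row with no new measurement between them. Small one-step error does not ensure this, since an accurate one-step predictor can diverge once it is fed its own outputs.

Galanti et al. [1] learn a predictor by Observation Spectral Filtering (OSF) [2] and convert it to an LDS with SpectraLDS [3]. For bounded, $1$-Lipschitz systems with an observable linear lifting, their main theorem states that

$$
\frac1T\sum_{t=1}^T\|y_t-\hat y_t\|^2\le\widetilde O\!\left(\frac{Q_\star^2\log(Q_\star)\log^7T}{\sqrt T}+\lambda_{\max}(F)^2e^{-2k/\log T}\right),\tag{1.1}
$$

where $k$ is the number of filters and $F$ is a random pseudoinverse. They identify two theoretical gaps. The factor $\lambda_{\max}(F)$ is bounded only empirically, and (1.1) concerns one-step prediction under teacher forcing. This leads to our question: *can convex optimization extract a small LDS that provably simulates the unseen future of the system?*

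We show that it can. The main idea is to learn a *certificate* together with the model. The certificate is a quadratic form that bounds the model's rollout error on every trajectory. Models and certificates form a convex set, and we prove that a good observer of any dimension yields a good certificate on a small fixed filter bank. The certified error is linear in the certificate, so online learning can control it on future data.

### 1.1 Our Contributions

In this summary the input and output dimensions are constants.

- **A closed-loop guarantee with no distillation term.** For an accurate lifting of Luenberger complexity $Q$, our LDS has $\widetilde O(Q)$ states, and its $H$-step rollouts satisfy
$$\frac1T\sum_{t=1}^T\|y_t-\hat y_t\|^2=\widetilde O\!\left(\frac{HQ}{T}\right)$$
(Theorem 3.1 and Corollary 3.2). Only one logarithm is hidden. The case $H=1$ already improves (1.1).

- **Exponentially long simulation.** Without inputs, one LDS trained on $T_0$ observations stays accurate for $\exp(\Omega(T_0/Q))$ further steps (Theorem 3.3).

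- **A guarantee without observability.** Every bounded $1$-Lipschitz autonomous system on $\mathbb R^{d_x}$ is simulated with error $\widetilde O((H^2/T)^{2/(d_x+2)})$ (Corollary 3.4). This matters because, for the discretized lifting in [1], $Q_\star$ is at least proportional to the size of the grid (Proposition 4.2).

- **Lower bounds.** Every forecaster, linear or not, has worst-case error $\Omega((H+\log T)Q/T)$ (Theorem 4.1).

### 1.2 Related Work

**Spectral filtering.** Spectral filtering [4] learns long-memory systems with fixed filters. The current version of OSF [2] is stronger than the version used in (1.1). For observers with condition number $\kappa$ and spectrum in $[0,1-\delta]\cup\{1\}\cup\{|\lambda|\le1-\gamma\}$, its total one-step loss is $O(\gamma^{-1}\log^3(\kappa T/\gamma)+\delta^{-1}\log\kappa)$. When the observer's norms are polynomial in $\kappa T/\gamma$, our bound at $H=1$ is $O((\gamma^{-1}+\log T)\log(\kappa T/\gamma))$, with no dependence on $\delta$. Other recent fast rates for linear systems [5, 6] also concern one-step prediction.

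**Multi-step prediction.** One can fit a separate regression for each look-ahead [7], and regret bounds for this approach are known for linear systems [8, 9]. It produces a collection of predictors, whereas distillation asks for one recurrence that can be iterated.

**Convex bounds on simulation error.** Our certificate is a discounted linear version of the robust identification error of Tobenkin et al. [10, 11], which builds on dissipativity theory [12]. The convex reparameterization, the telescoping bound and the use of filter banks as surrogate states all appear in [10]. That paper bounds the error on the training record and proves exact recovery from noiseless, full-rank state data. We add the comparison with observers of arbitrary dimension and the guarantees on unseen data, with no excitation assumption.

**Other tools.** Log-determinant regularization is standard in online semidefinite learning [13, 14]. Our poles come from dyadic Chebyshev interpolation, as in Rokhlin's fast Laplace transform [15].

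## 2 Background

### 2.1 Closed-loop prediction

We observe inputs $u_t\in\mathbb R^{d_u}$ and outputs $y_t\in\mathbb R^{d_y}$ of a system $x_{t+1}=f(x_t,u_t)$, $y_t=g(x_t)$. We rescale so that $\|u_t\|,\|y_t\|\le1$, and put $d=1+d_u+d_y$. For $P\succeq0$ write $\|v\|_P^2=v^\top Pv$. Logarithms are natural unless marked, and $0^0=1$.

Fix $1\le H\le T$ and split $\{1,\dots,T\}$ into consecutive blocks of length $H$, the last possibly shorter. Before each block the learner chooses an LDS and its initial state. The LDS then runs on the inputs alone, and the outputs are revealed when the block ends. The case $H=1$ is teacher forcing. Throughout, $\varrho=1-1/H$.

### 2.2 Linear observers

An observer, of any finite dimension, is a recursion

$$
\xi_{t+1}=A_\star\xi_t+B_\star u_t+L\nu_t,\qquad \nu_t=y_t-C_\star\xi_t .
$$

Put $\widetilde A=A_\star-LC_\star$ and $\bar B=[\xi_1\ \ B_\star\ \ L]$. When $\widetilde A$ has spectral radius $\rho<1$ and diagonalization condition number $\kappa$, its Luenberger complexity [1] is

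$$Q(\widetilde A)=\frac{\max\{1,\log\kappa\}}{1-\rho},$$

and $Q_\star$ is the infimum over $L$. The observer's one-step error and its *rollout gain* are

$$
\mathcal E=\frac1T\sum_{t=1}^T\|\nu_t\|^2,\qquad 
\Gamma_H=\sup_{|w|\le\varrho}\|\Psi(w)\|,\qquad \Psi(w)=I+wC_\star(I-wA_\star)^{-1}L .
$$

If the observer stops receiving outputs, its errors are the subsequent $\nu_t$ filtered by $\Psi$. Thus $\Gamma_H$ measures how the observer's own errors compound. We have $\Gamma_1=1$, and

$$\Gamma_H\le1+H\|C_\star\|\|L\|\sup_j\|A_\star^j\|.\tag{2.1}$$

**Definition 2.1.** Let $\gamma\in(0,1]$ and $\Lambda\ge\max\{100,T,d,1/\gamma\}$. An observer is *$(\gamma,\Lambda)$-regular* if $\widetilde A=V\operatorname{diag}(D_1,D_2)V^{-1}$ over $\mathbb C$, where:

1. $D_1$ is diagonal with entries in $[-1,1]$;
2. $\|D_2^j\|\le\Lambda(1-\gamma)^j$ for all $j\ge0$;
3. $\|V\|\|V^{-1}\|$, $\|\bar B\|$, $\|C_\star\|$ and $\Gamma_H$ are at most $\Lambda$.

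It is *gapped* if the block $D_1$ is absent.

### 2.3 A recurrent filter bank

Set $m=\lceil16\gamma^{-1}\log\Lambda\rceil$, $q=\lceil16\log\Lambda\rceil$ and $J=\lceil\log_2T\rceil$. Cover $[0,1]$ by the intervals $[1-2\delta,1-\delta]$ for $\delta=2^{-1},\dots,2^{-J}$, together with $[1-2^{-J},1]$. Take the $q$ Chebyshev nodes of each interval, and their negatives. This gives poles $\alpha_1,\dots,\alpha_h$ with $h=2q(J+1)$. To compete only with gapped observers, take $h=0$.

Let $s_0=(1,0,0)\in\mathbb R^d$, let $s_t=(0,u_t,y_t)$ for $t\ge1$, and let $s_t=0$ for $t<0$. The impulse $s_0$ accounts for the observer's initial state. The features are

$$
\phi_t=\Big(s_{t-1},\dots,s_{t-m},\ \Big(\sum_{j\ge0}\alpha_i^js_{t-1-j}\Big)_{i\le h}\Big)\in\mathbb R^n,\qquad n=d(m+h).
$$

They form the state of a fixed LDS, consisting of a shift register and a diagonal recurrence, with update cost $O(n)$. We write

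$$\psi_t=(\phi_t,\phi_{t+1},u_t,y_t)\in\mathbb R^p,\qquad p\le3n .$$

### 2.4 Simulation certificates

Let $\mathcal K$ be the set of real tuples $(P,X,Y,C,M)$ with $0\preceq P\preceq\Lambda^{28}I_n$ and $0\prec M\preceq\Lambda^{28}I_p$ such that

$$
2a^\top(\varrho P\phi'-Xz-Yu)-\|a\|_P^2+2b^\top(y-Cz)-\|b\|^2\le\|\phi-z\|_P^2+\psi^\top M\psi\tag{2.2}
$$

for all $a,z\in\mathbb R^n$, $b\in\mathbb R^{d_y}$ and $\psi=(\phi,\phi',u,y)\in\mathbb R^p$. Both sides are quadratic forms in $(a,b,z,\psi)$ whose coefficients are affine in the tuple. Hence (2.2) is one linear matrix inequality of size $O(n)$, and $\mathcal K$ is convex.

The LDS of a tuple is $(A,B,C)$, where $A=\varrho^{-1}P^+X$ and $B=\varrho^{-1}P^+Y$. When $H=1$ no transition is needed, and we put $A=0$ and $B=0$.

## 3 Closed-Loop Distillation

For a weight $\beta\in[1,\Lambda]$, define the convex objective

$$
\mathcal J_t=\frac\beta H\sum_{s=1}^t\psi_s^\top M\psi_s-\log\det M .
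$$

**Algorithm 1: Closed-Loop Distillation.** The parameters are $T,H,\gamma,\Lambda,\beta$. For each block, starting at time $t_0$:

1. **Convex learning.** Find a point of $\mathcal K$ that minimizes $\mathcal J_{t_0-1}$ to additive accuracy $1/4$.
2. **Realization.** Form its LDS $(A,B,C)$ and set $z_{t_0}=\phi_{t_0}$.
3. **Rollout.** Run $z_{t+1}=Az_t+Bu_t$ through the block. Output $\hat y_t$, the projection of $Cz_t$ onto the unit ball.
4. **State update.** Receive the block's outputs and advance the filter bank.

Step 1 is a determinant maximization problem with the strictly feasible point $(I,0,0,0,2I)$. It takes $\operatorname{poly}(n,\log\Lambda)$ arithmetic operations [16] and uses the data only through $\sum_s\psi_s\psi_s^\top$. The projection in Step 3, also used in [2], is never fed back into the state.

**Theorem 3.1 (Closed-loop distillation).** *For every trajectory with $\|u_t\|,\|y_t\|\le1$ and every $(\gamma,\Lambda)$-regular observer, the following hold.*

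*(a) The predictions of Algorithm 1 satisfy*

$$
\frac1T\sum_{t=1}^T\|y_t-\hat y_t\|^2\le\frac{1}{\log(1+\beta)}\left(90\,\beta\,\Gamma_H^2\mathcal E+1680\,\frac{Hn\log\Lambda}{T}\right).
$$

*(b) The single LDS obtained from $\mathcal J_T$, used in every block and without projection, satisfies*

$$
\frac1T\sum_{t=1}^T\|y_t-Cz_t\|^2\le45\,\Gamma_H^2\mathcal E+830\,\frac{Hn\log\Lambda}{\beta T}.
$$

*(c) Every LDS produced obeys $\|A^jz\|_P\le e\|z\|_P$ for $j<H$, and $\|Cz\|\le\|z\|_P$.*

*The state dimension is $n=O(d(\gamma^{-1}+\log T)\log\Lambda)$. For gapped observers it is $n=O(d\gamma^{-1}\log\Lambda)$.*

Two choices of $\beta$ are useful. With $\beta=1$, the error is a constant times $\Gamma_H^2\mathcal E$, plus $\widetilde O(Hn/T)$. This allows arbitrary noise and nonlinearity. With $\beta=\Lambda$ and $\mathcal E\le\Lambda^{-4}$, the error is $O(Hn/T)$.

We now specialize to the setting of (1.1). A *lifting with error $\eta$* is an LDS $(A_\star,B_\star,C_\star)$, started at $\xi_1$, whose outputs $y'_t$ satisfy $\|y_t-y'_t\|\le\eta$ for $t\le T$.

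**Corollary 3.2 (Luenberger complexity).** *Suppose the system has a lifting with error $\eta$ and a gain $L$ with $Q(A_\star-LC_\star)=Q$. Let $G\ge1$ bound $\sup_j\|A_\star^j\|$, $\|\bar B\|$ and $\|C_\star\|$. Run Algorithm 1 with $\gamma=1-\rho$, $h=0$ and $\beta=\Lambda=100\,d\kappa QG^3T$. If $\eta\le\Lambda^{-3}$, then $n=O(dQ\log(dQGT))$ and*

$$
\frac1T\sum_{t=1}^T\|y_t-\hat y_t\|^2=O\!\left(\frac{dHQ\log(dQGT)}{T}\right).
$$

The condition on $\eta$ quantifies the requirement in [1] that the lifting be sufficiently fine. The discretized lifting used there has bounded powers, because each column of each power is a coordinate vector.

Without inputs, both the factor $H$ and the retraining can be removed.

**Theorem 3.3 (Exponentially long simulation).** *Let $d_u=0$ and $H=T$. Suppose a gapped $(\gamma,G)$-regular observer has $\|\nu_t\|\le\Lambda^{-20}$ for all $t\le T$, where $\Lambda=G^{64d_y}$. Take $\beta=\Lambda$, $h=0$ and*

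$$T_0=5m=O(d_y\gamma^{-1}\log G).$$

*If $T_0<T$, the LDS obtained from $\mathcal J_{T_0}$ satisfies*

$$
\sum_{t=T_0+1}^{T}\big\|y_t-CA^{t-T_0-1}\phi_{T_0+1}\big\|^2\le G^{-2}.
$$

For a fixed exact lifting with bounded powers, (2.1) allows $G=O(T)$, and $1/\gamma\le Q$. So $T_0$ observations suffice for a horizon of $\exp(\Omega(T_0/(d_yQ)))$.

Finally, the observability hypothesis can be dropped.

**Corollary 3.4 (No observability).** *Let $x_{t+1}=f(x_t)\in\mathbb R^{d_x}$ and $y_t=g(x_t)$, with $f,g$ $1$-Lipschitz and $\|x_t\|,\|y_t\|\le1$. With parameters depending only on $T,H,d_x,d$, Algorithm 1 achieves*

$$
\frac1T\sum_{t=1}^T\|y_t-\hat y_t\|^2=O\!\left(d\,(H^2/T)^{2/(d_x+2)}\log^2(dT)\right).
$$

Appendix A proves Theorem 3.1, Appendix B the two corollaries, and Appendix C Theorem 3.3.

## 4 Lower bounds: rollouts and discretized liftings

**Theorem 4.1.** *Let $\gamma\le10^{-3}$, $\Lambda\ge T^2$ and $T\ge(H+\log\Lambda)/\gamma$. Consider any forecaster, possibly nonlinear and randomized, that sees outputs only at the ends of blocks. There is a bounded $1$-Lipschitz system with $d_u,d_y\le2$, and a trajectory of it, on which*

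$$
\mathbb E\,\frac1T\sum_{t=1}^T\|y_t-\hat y_t\|^2=\Omega\!\left(\frac{H+\log\Lambda}{\gamma T}\right).
$$

*The trajectory has a gapped $(\gamma,\Lambda)$-regular observer with $Q=1/\gamma$, $\Gamma_H=1$ and $\mathcal E\le\Lambda^{-6}$. The term $\log\Lambda/(\gamma T)$ already occurs with no inputs and $\mathcal E=0$.*

On this class Theorem 3.1 gives $O(H\log\Lambda/(\gamma T))$. The bounds agree up to a constant at $H=1$, and up to $\log\Lambda$ for every $H$. In the same parameter range, the training length in Theorem 3.3 is optimal up to a constant for fixed $d_y$.

The next result explains why we allow general liftings. The discretized lifting $(A',C')$ of [1, Appendix B] has one coordinate for each of the $N$ points of an $\varepsilon$-net of the state ball. Every column of $A'$ is a coordinate vector.

**Proposition 4.2.** *If $(A',C')$ is observable, then $Q_\star\ge N/(2d_y)-1$.*

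The tracking estimate in [1] is $\sum_t\|y_t-y_t'\|\le T^2\varepsilon/2$. It improves on the trivial bound $2T$ only when $\varepsilon<4/T$, which forces $N>T/4$. At that resolution $Q_\star=\Omega(T/d_y)$, so for fixed $d_y$ neither (1.1) nor Corollary 3.2 is informative for this particular lifting. Corollary 3.2 may be applied to any other lifting, and Corollary 3.4 needs none. Both results of this section are proved in Appendix D.

## 5 Conclusion

Learning a certificate along with the model gives an LDS whose closed-loop error on unseen data is nearly minimax optimal. The bound does not involve the observer's dimension or $\lambda_{\max}(F)$.

Some questions remain. We avoid $\lambda_{\max}(F)$ by changing the pipeline, and do not bound it for SpectraLDS itself. With inputs and large $H$, a logarithmic gap separates our upper and lower bounds. The algorithm takes $\gamma$ and $\Lambda$ as parameters, and for $H>1$ its transition matrix is dense. Our results are theoretical, and large-scale use would need a faster solver for Step 1.

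## Appendix A. Proof of Theorem 3.1

Step 1 shows that a certificate bounds rollout error. Steps 2–4 construct a good certificate from the observer. Step 5 shows that the algorithm competes with it.

Write $\Gamma=\Gamma_H$ and $c=\beta/H$. The lower bound on $\Lambda$ gives $m+h\le\Lambda^3$. Each of the $m+h$ blocks of $\phi_t$ has norm at most $\sqrt2\,t$, so $\|\psi_t\|^2\le\Lambda^6$ for $t\le T$.

**Step 1: Certificates bound rollouts.** Take a point of $\mathcal K$. Letting $a$ range over $\ker P$ in (2.2) shows that $a^\top X=0$ and $a^\top Y=0$ for all such $a$. So for $H>1$ we have $X=\varrho PA$ and $Y=\varrho PB$. Choose $a=\varrho(\phi'-Az-Bu)$ and $b=y-Cz$. For every $H\ge1$ this gives

$$
\varrho^2\|\phi'-Az-Bu\|_P^2+\|y-Cz\|^2\le\|\phi-z\|_P^2+\psi^\top M\psi .\tag{A.1}
$$

Setting $\psi=0$ and using $\varrho^{H-1}\ge1/e$ proves (c).

Now run the LDS from $z_{t_0}=\phi_{t_0}$ over an interval $I$ that starts at $t_0$ and has length at most $H$. Apply (A.1) to $(z_t,\psi_t)$, multiply by $\varrho^{2(t-t_0)}$ and sum. The terms $\|\phi_t-z_t\|_P^2$ telescope, and the first is zero. All weights lie in $[e^{-2},1]$, so

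$$
\sum_{t\in I}\|y_t-Cz_t\|^2\le e^2\sum_{t\in I}\psi_t^\top M\psi_t .\tag{A.2}
$$

**Step 2: The features contain the observer state.** We construct a real matrix $W$ with

$$
\|W\|\le\Lambda^5,\qquad\|\xi_t-W\phi_t\|\le\Lambda^{-11}\quad(1\le t\le T+1).\tag{A.3}
$$

Fix $0\le j\le T$ and one of the intervals of Section 2.3, of length $\delta$. Interpolating $\lambda\mapsto\lambda^j$ at its $q$ Chebyshev nodes is exact if $j<q$. Otherwise the error is at most

$$2(\delta/4)^q\max_\lambda\binom jq\lambda^{j-q}.$$

On $[1-2\delta,1-\delta]$ the maximum is at most $\delta^{-q}$, since $\binom jq\delta^q(1-\delta)^{j-q}\le1$. On the last interval it is at most $T^q\le\delta^{-q}$. So the error is at most $2\cdot4^{-q}\le\Lambda^{-15}$. Negative $\lambda$ are handled by reflection.

The interpolation weights do not depend on $j$. They are at most $2$ in absolute value, because on $[-1,1]$ the Lagrange polynomial of the node $x_i$ is $q^{-1}\big(1+2\sum_{k=1}^{q-1}\mathsf T_k(x_i)\mathsf T_k(x)\big)$, where $\mathsf T_k$ is the Chebyshev polynomial.

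The shift register represents $D_2^j$ exactly for $j<m$, and $\|D_2^j\|\le\Lambda^{-15}$ for $j\ge m$. Let $\chi_1,\dots,\chi_{m+h}$ be the scalar impulse responses of the bank. We have found matrices $Z_i$ with $\|Z_i\|\le\Lambda$ and

$$\Big\|\operatorname{diag}(D_1,D_2)^j-\sum_i\chi_i(j)Z_i\Big\|\le\Lambda^{-15}\qquad(0\le j\le T).$$

Let $W$ have blocks $W_i=\operatorname{Re}(VZ_iV^{-1})\bar B$. Then $\|W\|\le\sqrt{m+h}\,\Lambda^3\le\Lambda^5$. Since $\xi_t=\sum_{j=0}^{t-1}\widetilde A^j\bar Bs_{t-1-j}$, the error in (A.3) is at most $\sqrt2(T+1)\Lambda^{-13}\le\Lambda^{-11}$.

**Step 3: A storage function for the observer.** We construct $\Pi$ with $0\preceq\Pi\preceq3\Lambda^{10}I$ such that, for all $\zeta,\nu,\omega$,

$$
\varrho^2\|A_\star\zeta+L\nu+\omega\|_\Pi^2+\|C_\star\zeta+\nu\|^2\le\|\zeta\|_\Pi^2+3\Gamma^2\|\nu\|^2+3\Lambda^{10}\|\omega\|^2 .\tag{A.4}
$$

We use the available-storage construction of [12]. Let $\Xi(w)=C_\star(I-wA_\star)^{-1}$. From $I-w\widetilde A=I-wA_\star+wLC_\star$ we get

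$$\Xi(w)=\Psi(w)\,C_\star(I-w\widetilde A)^{-1}.\tag{A.5}$$

Since $\|\widetilde A^j\|\le\Lambda^2$, the function $\Xi$ is analytic on $|w|\le\varrho$, with norm at most $\Gamma\Lambda^3H\le\Lambda^5$.

For finitely supported inputs $\nu'_j,\omega_j$, consider

$$\zeta_0=\zeta,\qquad\zeta_{j+1}=A_\star\zeta_j+L\nu'_j+\omega_j,\qquad o_j=C_\star\zeta_j+\nu'_j .$$

The generating functions satisfy $o(w)=\Psi(w)\nu'(w)+\Xi(w)(\zeta+w\,\omega(w))$. Parseval's identity on $|w|=\varrho$ gives

$$
\sum_{j\ge0}\varrho^{2j}\|o_j\|^2\le3\Lambda^{10}\|\zeta\|^2+\sum_{j\ge0}\varrho^{2j}\big(3\Gamma^2\|\nu'_j\|^2+3\Lambda^{10}\|\omega_j\|^2\big).
$$

Define

$$
S_k(\zeta)=\sup_{\nu',\omega}\sum_{j<k}\varrho^{2j}\big(\|o_j\|^2-3\Gamma^2\|\nu'_j\|^2-3\Lambda^{10}\|\omega_j\|^2\big).
$$

Then $0\le S_k(\zeta)\le3\Lambda^{10}\|\zeta\|^2$. A finite partial supremum of a quadratic form is a quadratic form, so each $S_k$ is one. Appending a zero input shows that $S_k\le S_{k+1}$. Hence $S_k$ converges to a quadratic form $\|\cdot\|_\Pi^2$. Fixing the first input gives

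$$S_{k+1}(\zeta)\ge\|C_\star\zeta+\nu\|^2-3\Gamma^2\|\nu\|^2-3\Lambda^{10}\|\omega\|^2+\varrho^2S_k(A_\star\zeta+L\nu+\omega),$$

and (A.4) follows in the limit.

**Step 4: Compressing the observer.** For $\psi=(\phi,\phi',u,y)$ define the linear maps

$$
\nu(\psi)=y-C_\star W\phi,\qquad\omega(\psi)=W\phi'-\widetilde AW\phi-B_\star u-Ly .
$$

Set

$$
P=W^\top\Pi W,\quad X=\varrho W^\top\Pi A_\star W,\quad Y=\varrho W^\top\Pi B_\star,\quad C=C_\star W,
$$

$$
\psi^\top M_\star\psi=3\Gamma^2\|\nu(\psi)\|^2+3\Lambda^{10}\|\omega(\psi)\|^2+\Lambda^{-9}\|\psi\|^2 .
$$

To check (2.2), put $\zeta=W(\phi-z)$ and $v=W\phi'-A_\star Wz-B_\star u$. Expanding gives

$$v=A_\star\zeta+L\nu(\psi)+\omega(\psi),\qquad y-Cz=C_\star\zeta+\nu(\psi).$$

The first two terms of (2.2) sum to $2\varrho(Wa)^\top\Pi v-\|Wa\|_\Pi^2\le\varrho^2\|v\|_\Pi^2$. The next two sum to at most $\|y-Cz\|^2$. Since $\|\zeta\|_\Pi=\|\phi-z\|_P$, inequality (A.4) implies (2.2).

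Both maps $\nu(\cdot)$ and $\omega(\cdot)$ have norm at most $\Lambda^8$. So $\Lambda^{-9}I\preceq M_\star\preceq\Lambda^{28}I$ and $P\preceq3\Lambda^{20}I$, and the tuple lies in $\mathcal K$.

On the data, (A.3) and the observer recursion give $\|\nu(\psi_t)\|\le\|\nu_t\|+\Lambda^{-10}$ and $\|\omega(\psi_t)\|\le(1+\Lambda^2)\Lambda^{-11}\le\Lambda^{-8}$. Therefore

$$
\psi_t^\top M_\star\psi_t\le6\Gamma^2\|\nu_t\|^2+\Lambda^{-2}.\tag{A.6}
$$

**Step 5: Learning the certificate.** Each $\mathcal J_t$ attains its minimum on $\mathcal K$. Indeed, $X,Y,C$ are off-diagonal blocks of a positive semidefinite matrix with bounded diagonal blocks, and $\mathcal J_t\to\infty$ as $M$ becomes singular. So the sublevel sets are compact.

Put $\mathcal B=6c\Gamma^2T\mathcal E+112\,n\log\Lambda$. By (A.6) and $cT\le\Lambda^2$, for every $t\le T$,

$$\min\mathcal J_t\le6c\Gamma^2T\mathcal E+1+9p\log\Lambda .$$

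Also $-\log\det M\ge-28p\log\Lambda$ on $\mathcal K$, and $37p\le111n$. Hence $\min\mathcal J_T-\min\mathcal J_0\le\mathcal B$, and every $1/4$-minimizer of $\mathcal J_t$ satisfies

$$
\sum_{s=1}^t\psi_s^\top M\psi_s\le\mathcal B/c .\tag{A.7}
$$

Consider a block $I=\{t_0,\dots,t_1\}$. Let $M_\circ$ belong to an exact minimizer of $\mathcal J_{t_0-1}$. Put $\Sigma=\sum_{t\in I}\psi_t\psi_t^\top$ and $\ell_I=\operatorname{tr}(M_\circ\Sigma)$. First-order optimality gives, throughout $\mathcal K$,

$$
\mathcal J_{t_0-1}\ge\min\mathcal J_{t_0-1}+\mathsf D(M),\qquad \mathsf D(M)=\operatorname{tr}(M_\circ^{-1}M)-\log\det(M_\circ^{-1}M)-p .\tag{A.8}
$$

Over all $M\succ0$, the function $c\operatorname{tr}(M\Sigma)+\mathsf D(M)$ is minimized at $(M_\circ^{-1}+c\Sigma)^{-1}$. Thus

$$
\min\mathcal J_{t_1}-\min\mathcal J_{t_0-1}\ge\log\det\big(I_p+cM_\circ^{1/2}\Sigma M_\circ^{1/2}\big)\ge\log(1+c\ell_I).
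$$

Summing over blocks,

$$\sum_I\log(1+c\ell_I)\le\mathcal B.\tag{A.9}$$

By (A.8), the matrix $M$ used by the algorithm on $I$ has $\mathsf D(M)\le1/4$. Each eigenvalue $x$ of $M_\circ^{-1}M$ then satisfies $x-1-\log x\le1/4$, which forces $x<2$. So $M\preceq2M_\circ$.

**Step 6: Combine.** Projection onto the unit ball cannot increase the distance to $y_t$, and it makes that distance at most $2$. By (A.2) and concavity of the logarithm,

$$
\sum_{t\in I}\|y_t-\hat y_t\|^2\le\min\{2e^2\ell_I,4H\}\le15\min\{\ell_I,H\}\le\frac{15H\log(1+c\ell_I)}{\log(1+\beta)} .
$$

Sum over blocks, apply (A.9) and divide by $T$ to obtain (a). For (b), inequalities (A.2) and (A.7) bound the total error by $e^2\mathcal B/c$. ∎

## Appendix B. Proofs of the corollaries

**Proof of Corollary 3.2.** Start the observer at the initial state of the lifting. By (2.1), it is gapped and $(\gamma,\Lambda)$-regular. Its state differs from the lifted state by $\sum_{j=0}^{t-2}\widetilde A^jL(y_{t-1-j}-y'_{t-1-j})$. Hence

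$$\|\nu_t\|\le(1+T\kappa G^2)\eta\le\Lambda^{-2},$$

and $\beta\Gamma_H^2\mathcal E\le1/\Lambda\le1/T$. Since $\gamma^{-1}\le Q$ and $\gamma^{-1}\log\kappa\le Q$, we have $n=O(dQ\log(dQGT))$. Apply Theorem 3.1(a). ∎

**Proof of Corollary 3.4.** Let $\theta=(H^2/T)^{1/(d_x+2)}$. The error never exceeds $4$, so we may assume $\theta\le1/3$. Put $N=\lfloor\theta^{-d_x}\rfloor$, so that $NH^2\le\theta^2T$. Use $\gamma=1/(2NH)$, $\Lambda=100\,dT$, $\beta=1$ and $h=0$.

By volume, the unit ball contains at most $(1+2/(3\theta))^{d_x}\le\theta^{-d_x}$ points with pairwise distances greater than $3\theta$. So two of $x_1,x_{1+H},\dots,x_{1+NH}$ are within $3\theta$ of each other. Let $\tau\in[H,NH]$ be their time difference. Since $f$ and $g$ are $1$-Lipschitz, $\|y_t-y_{t-\tau}\|\le3\theta$ for all $t>NH$.

Take the observer that stores the last $\tau$ outputs, initially zero, and predicts $y_{t-\tau}$. Its matrix $\widetilde A$ is a nilpotent shift, so $\|\widetilde A^j\|\le2(1-\gamma)^j$. Also $\|\bar B\|=\|C_\star\|=1$ and $\Psi(w)=(1-w^\tau)^{-1}I$. As $\varrho^\tau\le1/e$, we get $\Gamma_H\le2$. The observer is therefore gapped and regular, and

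$$\mathcal E\le9\theta^2+4NH/T\le13\theta^2 .$$

Finally, $Hn\log\Lambda/T=O(dNH^2\log^2\Lambda/T)=O(d\theta^2\log^2\Lambda)$. Apply Theorem 3.1(a). ∎

## Appendix C. Proof of Theorem 3.3

Let $M$ be the learned certificate. Put $r_t=M^{1/2}\psi_t$ for $1\le t\le T$, and $r_0=0$. We show that $r_t$ is small on the training data and then extend the bound with a scalar recurrence. Write $K=G^{6d_y}$, and let $*$ denote convolution.

**Step 1: Training residuals.** Here $n\le17G^2\log\Lambda$ and $c=\Lambda/T$. By (A.7),

$$\sum_{t\le T_0}\|r_t\|^2\le6G^3\Lambda^{-40}+1904\,G^3\Lambda^{-1}\log^2\Lambda\le\Lambda^{-1/2}.\tag{C.1}$$

**Step 2: A scalar recurrence.** Define

$$\mathcal D(w)=I-wC_\star(I-w\widetilde A)^{-1}L,\qquad v(w)=wC_\star(I-w\widetilde A)^{-1}\xi_1,\qquad\Delta=\det\mathcal D .$$

The observer recursion says that $\mathcal Dy=v+\nu$, as power series through degree $T$. Hence $\Delta y=\operatorname{adj}(\mathcal D)(v+\nu)$ through that degree.

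On $|w|\le1+\gamma/2$ we have $\|(I-w\widetilde A)^{-1}\|\le2G^2/\gamma\le2G^3$, so $\|\mathcal D\|,\|v\|\le G^6$. Thus $\Delta$, $\operatorname{adj}\mathcal D$ and $\operatorname{adj}(\mathcal D)v$ are bounded by $K$ on this disk. By Cauchy's estimate, their coefficients of degree $t$ have norm at most $Ke^{-\gamma t/3}$. The generating function of $s_t$ is $(1,y(w))$. So for $4m\le t\le T$,

$$\|(\Delta*s)_t\|\le2Ke^{-\gamma t/3}+TK\Lambda^{-20}\le\Lambda^{-18}.\tag{C.2}$$

**Step 3: Extension beyond the training data.** Since $h=0$, the vector $\psi_t$ is a fixed stacking of $2m+1$ vectors or subvectors taken from $s_{t-m},\dots,s_t$. Define $\psi_0$ by the same formula, so $\|\psi_0\|=1$. For $T_0<t\le T$, inequality (C.2) and $\|M^{1/2}\|\le\Lambda^{14}$ give

$$
\|(\Delta*r)_t\|=\big\|M^{1/2}\big((\Delta*\psi)_t-\Delta_t\psi_0\big)\big\|\le\Lambda^{14}\big(\sqrt{2m+1}\,\Lambda^{-18}+K\Lambda^{-20}\big)\le\Lambda^{-1}.
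$$

For $t\le T_0$, inequality (C.1) gives $\|(\Delta*r)_t\|\le TK\Lambda^{-1/4}$. This last bound therefore holds for all $t\le T$.

By (A.5), $\Psi\mathcal D=\Psi-w\Xi L=I$. So $1/\Delta=\det\Psi$, which is bounded by $G^{d_y}$ on $|w|\le1-1/T$. Its coefficients of degree less than $T$ are at most $eG^{d_y}\le K$ in absolute value. Since $r=(1/\Delta)*(\Delta*r)$ and $(\Delta*r)_0=0$, we obtain

$$\|r_t\|\le T^2K^2\Lambda^{-1/4}\qquad(t\le T).$$

**Step 4: Combine.** Apply (A.2) to $I=\{T_0+1,\dots,T\}$. The total squared error is at most

$$e^2T^5K^4\Lambda^{-1/2}\le G^{6+24d_y-32d_y}\le G^{-2}.\qquad∎$$

## Appendix D. Proofs of the lower bounds

### D.1 Proof of Theorem 4.1

Identify $\mathbb C$ with $\mathbb R^2$. All trajectories below have $|y_t|\le1/2$. Any such trajectory comes from a bounded $1$-Lipschitz system: let $f$ cyclically permute the coordinate vectors $x_t=\mathbf e_t\in\mathbb R^T$, and extend $g(\mathbf e_t)=y_t$ by Kirszbraun's theorem. It suffices to bound the expected loss on a random trajectory.

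**Step 1: Realizing a finite filter.** Let $\mu=\lfloor\log\Lambda/(4\gamma)\rfloor\le T$. Take any $c_0,\dots,c_{\mu-1}$ with $\sum_j|c_j|\le T$, and put $c_j=0$ for $j\ge\mu$. Let $A_\star$ be $1-\gamma$ times the cyclic shift of size $T$, let $L=0$, and set $C_\star\mathbf e_{j+1}=c_j(1-\gamma)^{-j}$. Then $C_\star A_\star^j\mathbf e_1=c_j$ for $j<T$, and

$$\|C_\star\|\le Te^{2\gamma\mu}\le T\sqrt\Lambda\le\Lambda.$$

The matrix $A_\star$ is normal. Taking one of $\xi_1,B_\star$ equal to $\mathbf e_1$ and the other zero gives a gapped regular observer with $Q=1/\gamma$ and $\Gamma_H=1$.

**Step 2: The term $\log\Lambda/\gamma$.** This is a memorization argument, like the permutation example of [2]. Take no inputs and $\xi_1=\mathbf e_1$, and let $c_0,\dots,c_{\mu-1}$ be independent and uniform on $\{\pm1/2\}$. Set $y_t=c_{t-1}$, so that $\mathcal E=0$. Each of the first $\mu$ outputs is independent of the past, so the expected total loss is at least $\mu/4$.

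Put $r=\lceil4\log_2\Lambda\rceil\le6\log\Lambda$. The theorem is now proved when $H\le32r$. When $H>32r$, it remains to force total loss $\Omega(H/\gamma)$.

**Step 3: The term $H/\gamma$.** We build a system that reveals one new frequency and delay in each block. Since $\gamma\le10^{-3}$, we have $\mu\ge32r$. Set

$$K=\Big\lfloor\frac{\min\{H,\mu\}}{32r}\Big\rfloor\ge1,\qquad J=\Big\lceil\frac{\mu}{2H}\Big\rceil .$$

Then $\mu/(128r)\le JK\le\mu/r\le1/\gamma$. So $JK=\Omega(1/\gamma)$ and $JKH\le T$. For $0\le k<K$, let $\omega_k=e^{2\pi ik/K}$ and

$$
v_k(w)=\Big(\frac1{2K}\sum_{j=0}^{2K-1}(\omega_kw)^j\Big)^r,\qquad b_k(w)=\sum_{j=0}^{\lfloor H/2\rfloor-1}(\omega_kw)^j .
$$

On the unit circle $|v_k|\le1$. If $\vartheta=\arg(\omega_kw)$ satisfies $\pi/K\le|\vartheta|\le\pi$, then $|v_k(w)|\le(2K|\sin(\vartheta/2)|)^{-r}\le2^{-r}$. It follows that $|v_kv_l|\le2^{-r}$ on the whole circle when $k\ne l$.

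Draw independent uniform signs $\sigma_{jk}$ for $0\le j<J$ and $0\le k<K$. Define the input, filter and output by

$$
u(w)=\sum_kw^{1+kJH}v_kb_k,\qquad c(w)=\frac12\sum_{j,l}\sigma_{jl}w^{jH}v_l,\qquad y(w)=\frac12\sum_{j,k}\sigma_{jk}w^{2+(kJ+j)H}v_k^2b_k .
$$

The filter has degree at most $(J-1)H+2Kr<\mu$, and its coefficients have absolute sum at most $JK\le T$. So Step 1 applies with $B_\star=\mathbf e_1$. The observer's output $w\,c(w)u(w)$ differs from $y(w)$ by at most $JK^2$ cross terms. By Parseval's identity, each has $\ell_2$ norm at most $2^{-r}\sqrt H$. Hence $\mathcal E\le(T^22^{-r})^2\le\Lambda^{-6}$.

Up to modulation, the coefficients of $v_k$ form a probability vector. So the coefficients of $v_kb_k$ and $v_k^2b_k$ have modulus at most $1$, and both polynomials have degree at most $5H/8$. At least $\lfloor H/2\rfloor-4Kr\ge H/4$ coefficients of $v_k^2b_k$ have modulus exactly $1$.

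Thus $|u_t|\le1$ and $|y_t|\le1/2$. The term of $y$ with sign $\sigma_{jk}$ lies entirely in block $kJ+j$, counting from zero, and has energy at least $H/16$. That sign is independent of all inputs and of all earlier blocks. The forecaster therefore loses at least $H/16$ in expectation on each of $JK$ blocks, for a total of $\Omega(H/\gamma)$. ∎

### D.2 Proof of Proposition 4.2

Let $\widetilde A=A'-LC'$ have complexity $Q<\infty$, and put $j=\lfloor Q\rfloor+1$. Then $\|\widetilde A^j\|\le\kappa e^{-(1-\rho)j}<1$.

The subspace $U=\{v:C'(A')^iv=0\text{ for }0\le i<j\}$ has codimension at most $jd_y$, and $\widetilde A^j=(A')^j$ on it. Observability gives $U\cap\ker(A')^j=\{0\}$. So $U'=(\ker(A')^j)^\perp$ also has codimension at most $jd_y$.

Every column of $(A')^j$ is a coordinate vector. Hence $(A')^j((A')^j)^\top$ is diagonal with nonnegative integer entries, and every nonzero singular value of $(A')^j$ is at least $1$. Thus $(A')^j$ shortens no vector of $U'$, while it strictly shortens every nonzero vector of $U$. So $U\cap U'=\{0\}$, which gives $N\le2jd_y\le2d_y(Q+1)$. Take the infimum over $L$. ∎
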